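\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Approximation Guarantee for Edge Caching of Mixture-of-Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mixture-of-Experts (MoE) model that is too large for a mobile device can be served by caching its experts on edge servers. The SlimCaching algorithm of Chen, Chen, and Huang fills these servers one at a time, solving a knapsack problem for each. Their main theorem states that it achieves a fraction $(1-\kappa_g^{\max})/2$ of the optimal latency reduction, where $\kappa_g^{\max}$ is the largest per-server curvature, and that the factor $1/2$ disappears for a single server. We give a short, self-contained proof. It consists of two inequalities, each checked for one request by rerouting one expert at a time, and one chain that joins them. No supermodularity and no per-server approximation ratio are needed. The argument also closes two gaps in the original proof. It uses the model's premise that the cloud is much slower than the edge, for which a factor of two suffices, and we show that this premise cannot be dropped.
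\end{abstract}

\begin{IEEEkeywords}
Mixture-of-experts, expert caching, approximation guarantee, curvature, locally greedy algorithm.
\end{IEEEkeywords}

\section{Introduction}

Large language models increasingly rely on Mixture-of-Experts (MoE) layers, in which each token is processed by only $K$ of many experts. This saves computation but not storage. In the SlimCaching framework of Chen, Chen, and Huang~\cite{slim}, a user therefore keeps only a few experts and relies on edge servers, or ultimately the cloud, for the others.

Choosing what the servers store is difficult when $K>1$. Copies of one expert on different servers substitute for each other, while different experts on one server complement each other by sharing an upload. The latency reduction is thus neither submodular nor supermodular. Nevertheless, Theorem~1 of~\cite{slim} states that filling the servers successively gives a $(1-\kappa_g^{\max})/2$-approximation.

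The original argument has four stages. It asserts that each server's objective is modular plus supermodular, quotes a lemma on supermodular functions, derives a ratio for each server, and combines these ratios through comparison sets. The first stage is stated without proof and can fail, and the last applies a telescoping identity to terms that do not telescope (Section~\ref{sec:discussion}). This leads to our question: \textit{Can the guarantee be read directly from the routing rule, with no structure theory for the subproblems?} We show that it can.

\begin{itemize}
\item We bound the objective by the two marginal gains that define the curvature. The numerators, summed over the algorithm's placement, are at most its value. The denominators, summed over that placement and an optimal one, are at least the optimal value.
\item We deduce both claims of the theorem from one chain of inequalities. The algorithm and the ratios are those of~\cite{slim}, for any number of servers, any mixture of Top-$K$ models, unequal expert sizes, and asymmetric links.
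\item We make explicit how the theorem depends on the slow-cloud premise of~\cite{slim}.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the two inequalities, and Section~\ref{sec:alg} proves the theorem. Appendices~\ref{app:lower} and~\ref{app:upper} verify the two inequalities. Appendix~\ref{app:sym} treats an extension that the main proof does not use.

\section{Related Works}\label{sec:related}

1) \textit{Locally greedy algorithms:} Fisher, Nemhauser, and Wolsey~\cite{fnw} obtained the ratio $1/2$ for maximizing a monotone submodular function one block at a time. Goundan and Schulz~\cite{gs} allowed each block to be solved approximately. Our factor $2$ comes from their idea of charging the optimum to marginal gains of both the greedy and the optimal solution. For requests with a single missing expert, our upper bound is their argument.

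2) \textit{Curvature:} Supermodular curvature is due to Bai and Bilmes~\cite{bb}. Their greedy guarantees, like those of~\cite{gg}, concern cardinality or matroid constraints and curvatures taken over the whole ground set. The curvature here compares marginal gains within one server only, so it does not by itself control how servers interact.

3) \textit{Model and expert caching:} TrimCaching~\cite{trim} fills servers successively to maximize a submodular hit ratio. The model, algorithm, and theorem studied here are from~\cite{slim}, which contains the only earlier argument for the theorem that we know. Its Appendix~E evaluates the same two marginal gains in special cases to estimate the curvature. We use them instead to bound the global objective.

\section{System Model}\label{sec:model}

We restate the model of~\cite[Sec.~III]{slim} in lighter notation.

\subsection{Expert Caching Model}

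The edge servers are $1,\dots,N$, and node $0$ is the cloud, which holds every expert. A \emph{copy} $(n,z)$ represents expert $z$ stored on server $n$, and $V_n$ is the set of all possible copies on server $n$. A \emph{placement} $X$ is a set of copies. It is \emph{feasible} if, for every $n$, the experts in $X_n=X\cap V_n$ have total size at most the capacity $Q_n$. We write $X_{<n}=X_1\cup\dots\cup X_{n-1}$.

\subsection{Per-token Inference Latency}

A \emph{request} consists of a user and the $K_m$ experts that its token activates in one layer of a model $m$. Let $h$ be the user's associated server, and let $S$ be the set of activated experts that the user does not store. Caching has no effect on the user's wireless link or on requests with $S=\emptyset$, so we omit both.

Using node $v$ costs $a_v$ once, for the transmission from $h$ to $v$ and the computation. It also costs $b_v$ per expert, for returning the output to $h$. These latencies are non-negative and depend on the request. Put $c_v=a_v+b_v$. All edge servers have the same computing latency and $h$ needs no transmission, so $c_h\le c_n$ for every server $n$.

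A \emph{routing} for $X$ sends each $z\in S$ to $h$ if $h$ stores it, otherwise to any server that stores it, and to the cloud if there is none. Its latency is the sum of $a_v+t_vb_v$ over the nodes $v$ that receive $t_v\ge1$ experts. The request uses a routing of least latency, and we denote that latency by $T(X)$.

This search order is derived in~\cite[Sec.~III-C]{slim} from the standing premise that communication is the bottleneck and that the cloud takes much longer to reach than the edge. No constant is specified there. We need only a factor of two: for every request,
\begin{equation}\label{eq:slow}
a_0\ge 2c_n,\qquad n=1,\dots,N.
\end{equation}

\section{Problem Formulation and Characterization}\label{sec:problem}

\subsection{Problem Formulation}

The objective $F(X)$ is the sum of $T(\emptyset)-T(X)$ over all requests, weighted by their non-negative frequencies. Problem $\mathcal P1$ of~\cite{slim} is to maximize $F$ over feasible placements.

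For one request, let $Z(X)\subseteq S$ be the set of experts that have a copy in $X$, and let $T^{\mathrm E}(X)\ge0$ be the part of $T(X)$ due to edge servers. Since $T(\emptyset)=a_0+b_0|S|$,
\begin{equation}\label{eq:saving}
T(\emptyset)-T(X)=b_0|Z(X)|+a_0\,\mathbb I\big(Z(X)=S\big)-T^{\mathrm E}(X).
\end{equation}

\subsection{Problem Characterization}

Write $F(e\mid X)=F(X\cup\{e\})-F(X)$. Fix any placement $A$, and give each copy $e\in V_n$ two weights:
\begin{align}
w(e)&=F(e\mid A_{<n}),\\
W(e)&=F\big(e\mid A_{<n}\cup (V_n\setminus\{e\})\big).
\end{align}
These are the gains of $e$ when it is the first and the last copy added to its server. For a set of copies, $w$ and $W$ denote the sums of the weights.

\begin{proposition}\label{prop:lower}
$w(A)\le F(A)$.
\end{proposition}
\begin{proof}
For one request, the weights of the successive copies of each expert telescope. Their total is at most the saving obtained by sending each expert separately to its fastest server. Appendix~\ref{app:lower} gives the details.
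\end{proof}

\begin{proposition}\label{prop:upper}
$W\ge0$, and $F(O)\le W(A_{<N}\cup O)$ for every placement $O$.
\end{proposition}
\begin{proof}
The weight $W$ credits the first copy of \emph{each} expert with avoiding the upload to the cloud, whereas a request avoids that upload only once. If $|S|\ge2$, the surplus covers the edge latencies. If $|S|=1$, the weights telescope. Appendix~\ref{app:upper} gives the details.
\end{proof}

\section{The Algorithm and Its Guarantee}\label{sec:alg}

\subsection{The Successive Knapsack Algorithm}

The weights $w$ on $V_n$ depend only on $A_{<n}$. For $n=1,\dots,N$, the algorithm chooses $A_n\subseteq V_n$ to maximize $w(A_n)$ subject to the capacity $Q_n$. This is the knapsack problem $\mathcal P3_n$ of~\cite{slim}, for which Algorithms~2 and~3 there are two exact solvers. From now on, $A$ is the output. Summing over the servers gives
\begin{equation}\label{eq:knap}
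w(O)\le w(A)\quad\text{for every feasible }O.
\end{equation}

\subsection{Approximation Guarantee}

For $Y\subseteq V_n$, let $g_n(Y)$ be the part of $F(A_{<n}\cup Y)-F(A_{<n})$ contributed by models with $K_m>1$.

\begin{definition}[Curvature~\cite{bb,slim}]
The curvature $(\kappa_g)_n$ is the least $\kappa\ge0$ such that
\[
g_n(e\mid\emptyset)\ge(1-\kappa)\,g_n(e\mid V_n\setminus\{e\})\quad\text{for all }e\in V_n,
\]
and $\kappa_g^{\max}=\max_n(\kappa_g)_n$.
\end{definition}

This is the usual ratio formula with its denominators cleared. Each expert belongs to one model. If that model has $K_m>1$, the two marginal gains above are $w(e)$ and $W(e)$. If it has $K_m=1$, then $w(e)=W(e)$. Since $W\ge0$, every copy $e$ satisfies
\begin{equation}\label{eq:curv}
w(e)\ge(1-\kappa_g^{\max})\,W(e).
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{slim}}]\label{thm:main}
In the model of Section~\ref{sec:model}, let $A$ be the output of the algorithm and $O$ an optimal solution of $\mathcal P1$. Then
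\[
F(A)\ge\frac{1-\kappa_g^{\max}}{2}\,F(O).
\]
If $N=1$, then $F(A)\ge\big(1-(\kappa_g)_1\big)F(O)$.
\end{theorem}

\begin{proof}
Put $\gamma=1-\kappa_g^{\max}$. Since $F(O)\ge F(A)\ge w(A)\ge0$, we may assume $\gamma\ge0$, and then $w\ge0$ by~\eqref{eq:curv}. Applying Proposition~\ref{prop:upper}, \eqref{eq:curv}, \eqref{eq:knap}, and Proposition~\ref{prop:lower} in turn gives
\begin{align*}
\gamma F(O)&\le\gamma W(A_{<N}\cup O)\le w(A_{<N})+w(O)\\
&\le2w(A)\le2F(A).
\end{align*}
If $N=1$, then $A_{<N}$ is empty and the factor $2$ disappears.
\end{proof}

\subsection{Discussion of the Proof and Its Premise}\label{sec:discussion}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. We explain why the original route was not followed and examine the role of~\eqref{eq:slow}.

\begin{remark}[The Subproblems Need Not Be Supermodular]
Take $S=\{x,y,z\}$ and $h=3$, with $(a_1,b_1)=(a_2,b_2)=(2,1)$, $(a_3,b_3)=(1,0)$, and an arbitrarily slow cloud. Suppose that server~1 stores $\{x,z\}$ and server~2 stores $\{y,z\}$. The latency is $7$. It becomes $5$ if server~3 stores one of $x,y$, and $4$ if it stores both. The joint gain $3$ is less than $2+2$, contrary to the supermodularity asserted in~\cite[Proposition~4]{slim}. This is why we prove Proposition~\ref{prop:lower} expert by expert rather than server by server.
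\end{remark}

\begin{remark}[A Slow Cloud Is Necessary]
Take two servers with one user each, and one Top-1 expert that fits on either server and that both users lack and always request. For each user, let $c_v$ equal $1$ at its own server, $2$ at the cloud, and $3$ at the other server. Averaged over the users, $F$ is $0$ for either single copy and $1$ for both. Thus $F$ is monotone, the subproblems are modular, and the curvatures vanish. Yet Algorithm~2 of~\cite{slim} skips copies of weight zero and returns $\emptyset$. If $3$ is replaced by any larger number, it returns $\emptyset$ under every tie-breaking rule.

Hence monotonicity and per-server ratios, even exact ones, do not imply the theorem. The gap in~\cite[Appendix~D]{slim} is its last step, which equates a sum of per-server gains with $F(O)$. Those gains are conditioned on $A_{<n}$, whereas telescoping to $F(O)$ requires conditioning on $O_{<n}$.
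\end{remark}

With symmetric links between servers, it is enough that the cloud be no faster than the edge.

\begin{proposition}[Symmetric Links]\label{prop:sym}
Suppose that each link between two edge servers has the same rate in both directions. Then Theorem~\ref{thm:main} holds with~\eqref{eq:slow} replaced by $a_0\ge a_n$ and $c_0\ge c_n$ for all $n$.
\end{proposition}
\begin{proof}
Only Proposition~\ref{prop:upper} uses~\eqref{eq:slow}, and Appendix~\ref{app:sym} proves it under these conditions.
\end{proof}

\section{Concluding Remarks}

The SlimCaching guarantee follows from two additive bounds on the latency reduction. Both are properties of a single request and hold for arbitrary placements. The algorithm and the curvature enter only in the final chain, through~\eqref{eq:knap} and~\eqref{eq:curv}. We have not determined how far the constant in~\eqref{eq:slow} can be lowered for asymmetric links, that is, what happens when cloud and edge latencies are comparable.

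\appendices

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

With $A$ fixed, $F$, $w$, and $W$ are linear in the request frequencies. In all appendices we may therefore consider one request of frequency $1$. Experts outside $S$ then have zero weight.

For $z\in Z(X)$, let $d_z(X)$ be the least $c_n$ over the servers that store $z$ in $X$. Since $h$ is a fastest server, a routing may always send $z$ to a server attaining $d_z(X)$. Follow the copies $(n,z)\in A$ of one expert $z\in Z(A)$ in increasing order of $n$.

\textit{The first copy} moves $z$ from the cloud to a server that stores nothing else. By~\eqref{eq:saving}, its weight $w(n,z)$ is $b_0-c_n$, plus a bonus $a_0$ if all other experts of $S$ have copies in $A_{<n}$.

\textit{Each later copy} satisfies
\[
w(n,z)\le\max\{0,\,d_z(A_{<n})-c_n\}=d_z(A_{<n})-d_z(A_{<n+1}).
\]
Indeed, take an optimal routing for $A_{<n}\cup\{(n,z)\}$. If it avoids $n$, it is also a routing for $A_{<n}$. Otherwise $z$ is alone at $n$, and moving it to its fastest earlier server saves $c_n$ and costs at most $d_z(A_{<n})$.

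Apart from the bonus, the copies of $z$ thus have total weight at most $b_0-d_z(A)$. An expert earns the bonus only if its first copy comes strictly after those of all the others. This happens at most once, and only if $Z(A)=S$. Hence
\[
w(A)\le b_0|Z(A)|+a_0\,\mathbb I\big(Z(A)=S\big)-\sum_{z\in Z(A)}d_z(A).
\]
Sending each expert to its fastest server shows that the last sum is at least $T^{\mathrm E}(A)$. By~\eqref{eq:saving}, $w(A)\le F(A)$. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Fix a server $n$, an expert $z\in S$, and an optimal routing for $A_{<n}\cup(V_n\setminus\{(n,z)\})$. Let $v$ be the node serving $z$.
\begin{enumerate}
\item If $z$ has no copy in $A_{<n}$, it is the only expert sent to the cloud. Moving it to $n$ gives $W(n,z)\ge c_0-c_n\ge0$.
\item If $z$ has such a copy and $n=h$, all other experts go to $h$, so $z$ is alone at $v$. Moving it to $h$ gives $W(n,z)\ge c_v-c_h\ge0$.
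\item Otherwise the routing remains valid when $(n,z)$ is added, so $W(n,z)\ge0$.
\end{enumerate}
Thus $W\ge0$, and it suffices to find copies in $A_{<N}\cup O$ whose total weight $W$ is at least $F(O)$.

\textit{Suppose $|S|\ge2$.} By~\eqref{eq:saving}, $F(O)\le(b_0+a_0/2)\,|Z(O)|$. For each $z\in Z(O)$, take its copy $(n,z)\in A_{<N}\cup O$ with the least $n$. Case~1 applies to this copy, so~\eqref{eq:slow} gives
\[
W(n,z)\ge c_0-c_n\ge b_0+a_0/2.
\]

\textit{Suppose $S=\{z\}$.} If $O$ has no copy of $z$, then $F(O)=0$. Otherwise let $n$ be the fastest server storing $z$ in $O$. Only copies of $z$ affect $F$, so the weights telescope:
\[
F(O)=c_0-c_n\le F\big(A_{<n}\cup\{(n,z)\}\big)=W(A_{<n})+W(n,z).
\]
All copies on the right belong to $A_{<N}\cup O$. \qed

\section{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

Cases~1--3 of Appendix~\ref{app:upper} need only $c_0\ge c_n$, so $W\ge0$ still holds. Put $d_z(X)=c_0$ when $z$ has no copy in $X$. We claim that
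\begin{equation}\label{eq:sym}
W(n,z)\ge c_v-c_n\ge d_z(A_{<n})-c_n,
\end{equation}
with $v$ as in Appendix~\ref{app:upper}. Only case~3 with $c_v>c_n$ needs proof. By symmetry, $a_j-b_j$ is the same for all servers $j$, so $b_v>b_n$. Also $v\ne h$, so $h$ stores none of the $t\ge1$ experts routed to $v$. All of them may therefore move to $n$, which saves at least $a_v-a_n+t(b_v-b_n)\ge c_v-c_n$.

If $Z(O)=\emptyset$, then $F(O)=0$. Otherwise, let an optimal routing for $O$ send each $z\in Z(O)$ to server $\sigma(z)$. By~\eqref{eq:sym}, $W\ge0$, and telescoping, the copies of $z$ in $A_{<\sigma(z)}$ together with $(\sigma(z),z)$ have total weight at least $c_0-c_{\sigma(z)}$. For any $y\in Z(O)$, \eqref{eq:saving} and $a_0\ge a_n$ now give
\begin{align*}
F(O)&\le a_0-a_{\sigma(y)}+\sum_{z\in Z(O)}\big(b_0-b_{\sigma(z)}\big)\\
&\le\sum_{z\in Z(O)}\big(c_0-c_{\sigma(z)}\big)\le W(A_{<N}\cup O),
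\end{align*}
as required. \qed

\begin{thebibliography}{9}

\bibitem{slim}
Q.~Chen, X.~Chen, and K.~Huang, ``SlimCaching: Edge caching of mixture-of-experts for distributed inference,'' arXiv:2507.06567, 2025.

\bibitem{fnw}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Math. Programming Study}, vol.~8, pp. 73--87, 1978.

\bibitem{gs}
P.~R. Goundan and A.~S. Schulz, ``Revisiting the greedy approach to submodular set function maximization,'' \emph{Optimization Online}, 2007.

\bibitem{bb}
W.~Bai and J.~Bilmes, ``Greed is still good: Maximizing monotone submodular+supermodular (BP) functions,'' in \emph{Proc. Int. Conf. Mach. Learn.}, PMLR vol.~80, 2018, pp. 304--313.

\bibitem{gg}
K.~Gatmiry and M.~Gomez-Rodriguez, ``Non-submodular function maximization subject to a matroid constraint, with applications,'' arXiv:1811.07863, 2018.

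\bibitem{trim}
G.~Qu, Z.~Lin, Q.~Chen, J.~Li, F.~Liu, X.~Chen, and K.~Huang, ``TrimCaching: Parameter-sharing edge caching for AI model downloading,'' arXiv:2404.14204, 2024.

\end{thebibliography}

\end{document}
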